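# PROPER EFFICIENCY AND THE KUHN–TUCKER CONDITIONS IN GENERIC SMOOTH VECTOR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kuhn and Tucker called an efficient point proper when it admits strictly positive multipliers for the criteria. Geoffrion required bounded trade-offs instead, and showed by an example that positive multipliers do not guarantee them. We determine exactly when this discrepancy survives perturbation of the data.

Consider $C^\infty$ problems with $n$ variables, $p\ge2$ criteria and $m$ inequality constraints, without concavity. Generically, positive multipliers and locally bounded trade-offs are equivalent at every locally efficient point, unless
$$p\ge5\quad\text{and}\quad (p+3)/2\le n\le 2p+m-6 .$$
In these dimensions the equivalence fails on an open set of problems.

We also find the sharp generic power laws relating gain to loss, and the number of derivatives needed to recognize local properness at a locally efficient point. Derivatives up to order $j$ suffice generically, for all $n$ and $m$, if $p\le2j+2$ ($j$ odd) or $p\le 2j+1$ ($j$ even). For larger $p$ and $p-1\le n\le p-1+m$, every semialgebraic test on those derivatives fails on an open set of problems.

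## I. INTRODUCTION

Let $f:R^n\to R^p$ and $g:R^n\to R^m$ be of class $C^\infty$, where $n\ge1$, $p\ge2$ and $m\ge0$. We study the problem

(VMP) $\qquad$ V-MAX $f(x)$ subject to $x\in X=\{x: g(x)\ge0\}$.

Relative to a feasible point $x^o$, define the *gain* and the *loss* at $x$ by
$$G(x)=\max\{0,\ \max_i\,[f_i(x)-f_i(x^o)]\},\qquad L(x)=\max\{0,\ \max_i\,[f_i(x^o)-f_i(x)]\}.$$
The point $x^o$ is efficient if no feasible $x$ has $G(x)>0=L(x)$.

### TWO NOTIONS OF PROPERNESS

In the sense of Geoffrion [6], $x^o$ is *properly efficient* if $G\le ML$ on $X$ for some constant $M$. The word "locally" means that $X$ is replaced by its intersection with a neighborhood of $x^o$.

The earlier notion of Kuhn and Tucker [11] requires efficiency together with multipliers $\lambda\in R^p$ and $y\in R^m$ such that

(KT) $\qquad$ all $\lambda_i>0,\quad y\ge0,\quad y\cdot g(x^o)=0,\quad \nabla[\lambda\cdot f+y\cdot g](x^o)=0.$

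**Definition:** A point is *deceptive* if it is locally efficient and satisfies (KT), but is not locally properly efficient.

Concave problems have no deceptive points [6]. Geoffrion's evidence that the two notions differ is the deceptive point $x^o=0$ of $f=(x^2,-x^3)$, $g=x$. This example is very degenerate. It leaves open whether the multiplier rule has a persistent defect, or only one that a slight change in the data removes. If the defect is persistent, one wants to know how large it is and whether higher derivatives cure it.

### THE THRESHOLD

Fix $n,p,m$, and give the space of problems $(f,g)$ the Whitney $C^\infty$ topology. A statement holds *generically* if both of the following are true:

- it holds on a residual set of problems;
- for every $(f,g)$, it holds after adding almost any polynomial map of degree at most $p+2$.

A statement holds *stably* if it holds on a nonempty open set of problems. Residual sets are dense, so a generic statement cannot fail stably.

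We start with an elementary observation. Its proof introduces notation used throughout.

> **Theorem 1.** Let $x^o$ be locally efficient but not locally properly efficient. Then, for some $i$, the gradients at $x^o$ of the active constraints and of the criteria other than $f_i$ are linearly dependent.

**Proof:** Translate so that $x^o=0$ and $f(0)=0$. Let $A$ be the set of active constraints, and put $F=(f,g_A)$.

There is a *bad sequence*: feasible points $x_\nu\to0$ whose gains and losses satisfy $G_\nu>0$ and $L_\nu/G_\nu\to0$. Local efficiency gives $L_\nu>0$ for large $\nu$. After passing to a subsequence, we may assume that:

- $f_i(x_\nu)=G_\nu$ and $f_h(x_\nu)=-L_\nu$ for fixed indices $i$ and $h$;
- $x_\nu/|x_\nu|$ converges to a unit vector $v$;
- each ratio $F_l(x_\nu)/L_\nu$, which is at least $-1$, is bounded or tends to $+\infty$.

Let $I$ be the set of indices with bounded ratio. Then $h\in I$ and $i\notin I$.

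Suppose the gradients $\nabla F_l(0)$, $l\in I$, were independent. The implicit function theorem would give points $x'_\nu$ with $F_I(x'_\nu)=0$ and $|x'_\nu-x_\nu|=O(L_\nu)$. For large $\nu$ all other components of $F$, including $f_i$, would be positive at $x'_\nu$. This contradicts local efficiency. ∎

At a deceptive point, (KT) supplies a second linear relation among the gradients. The largest dimension in which the relevant double relation can occur generically turns out to be
$$\delta=\min\{\,p-3,\ \ 2n-p-1,\ \ 2p+m-n-4\,\}.$$

> **Theorem 2.** If $\delta\le1$, then generically a locally efficient point is locally properly efficient if and only if it satisfies (KT).
>
> If $\delta\ge2$, then stably there is a deceptive point that is efficient on all of $X$ and is the only feasible point with its outcome.

The inequality $\delta\ge2$ describes the range displayed in the Summary. Its smallest case has five criteria, four variables and no constraints:
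$$f(s,u)=\big(u_1,\ u_2,\ u_3,\ \ s^2+u_3s,\ \ -s^4+u_2s^2+u_1s-u_1-u_2-u_3\big).$$
Equal weights satisfy (KT) at the origin. For $|s|<1$, the inequality $f\ge0$ holds only at the origin. Along $u=0$ the gain is $s^2$ and the loss is $s^4$, so the origin is deceptive. We shall see that every sufficiently close smooth problem has a deceptive point nearby.

Theorem 2 is proved together with the results of the next section.

## II. THEORY

We need a measure of improperness and a higher-order version of (KT).

**Definition:** For $e\ge1$, the point $x^o$ has *trade-off order at most* $e$ if there is a constant $M$ with $G(x)^e\le ML(x)$ for all feasible $x$ near $x^o$.

Order 1 is local proper efficiency.

Let $V(x)=\max\{0,-g_1(x),\dots,-g_m(x)\}$. For $j\ge1$, consider the following condition.

> $(K_j)$ There is a constant $M$ such that, for all $x\in R^n$ near $x^o$,
> $$G(x)\le M\big(L(x)+V(x)+|x-x^o|^{j+1}\big).$$

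A *test of order* $j$ is a semialgebraic condition on the values and derivatives up to order $j$ of $(f,g)$ at $x^o$. In other words, it is a finite Boolean combination of polynomial equations and inequalities in these numbers.

The conditions $(K_j)$ become stronger as $j$ increases, and they have three further properties.

1. *$(K_j)$ is a test of order $j$.* Replacing $f$ and $g$ by their Taylor polynomials of degree $j$ changes $G$, $L$ and $V$ by $O(|x-x^o|^{j+1})$. The Tarski–Seidenberg theorem then eliminates the quantifiers.

2. *$(K_1)$ is equivalent to (KT).* Under (KT) we have $\lambda\cdot(f(x)-f(x^o))+y\cdot g(x)=O(|x-x^o|^2)$, which gives $(K_1)$. Conversely, $(K_1)$ excludes any direction in which one criterion has positive derivative while all criteria and active constraints have nonnegative derivatives. Applying Farkas' lemma for each criterion and summing gives (KT), as in [6].

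3. *If the active constraint gradients are independent, it suffices to check $(K_j)$ at feasible points.* Indeed, each $x$ near $x^o$ is then within $O(V(x))$ of $X$. In this case local proper efficiency implies every $(K_j)$.

Put $p(j)=2j+2$ for odd $j$, and $p(j)=2j+1$ for even $j$:

| order $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p(j)$ | 4 | 5 | 8 | 9 | 12 | 13 |

> **Main Theorem.**
>
> **(a)** Generically, every locally efficient point has trade-off order at most $\min\{p,n+1\}$. Stably, there is an efficient point at which no smaller order is valid.
>
> **(b)** Let $\delta\ge2$. Generically, every locally efficient point satisfying (KT) has trade-off order at most $1+\lfloor\delta/2\rfloor$, and the deceptive points lie in finitely many submanifolds of dimension at most $\delta-2$. Each of these two bounds is attained stably.
>
> **(c)** If $p\le p(j)$, then generically a locally efficient point is locally properly efficient if and only if it satisfies $(K_j)$.
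>
> **(d)** If $p>p(j)$ and $p-1\le n\le p-1+m$, then every test of order $j$ fails stably. That is, on a nonempty open set of problems, it misjudges the local proper efficiency of some efficient point.

The generic assertions, including that of Theorem 2, are proved in Appendix A. The stable assertions are proved in Appendix B.

When $X$ is compact, these local results have global consequences. Proper efficiency depends only on the outcome $f(x^o)$, so all points with that outcome must be considered.

> **COR 1** – Let $\delta\le1$, as is the case whenever $p\le4$. Generically, if $X$ is compact, an efficient point is properly efficient if and only if every feasible point with the same outcome satisfies (KT). For any $\delta$, the same holds with $(K_j)$ in place of (KT), provided $p\le p(j)$.
>
> **COR 2** – Put $e=\min\{p,n+1\}$. Generically, if $X$ is compact, each efficient point $x^o$ has a constant $C$ with the following properties. First, $G^e\le CL$ on all of $X$. Second, for every $M\ge2p$, some point that is properly efficient with constant $M$ has its outcome within $CM^{-1/(e-1)}$ of $f(x^o)$.

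**Proof:** Suppose $L/G^{e'}\to0$ along a feasible sequence, where $e'\ge1$. Since $G$ is bounded, $L\to0$. By efficiency, any limit point has the same outcome as $x^o$. At that point, trade-off order $e'$ fails. Taking $e'=1$ and $e'=e$ gives the sufficiency in Cor. 1 and the first assertion of Cor. 2. The necessity in Cor. 1 follows directly from the local results.

For the last assertion we use an augmented Tchebycheff function (cf. [4]). Put $\varepsilon=1/(M-p+1)$, and let $x_\varepsilon$ maximize
$$\min_i\,[f_i(x)-f_i(x^o)]+\varepsilon\sum_i[f_i(x)-f_i(x^o)]$$
over $X$. Every feasible increment $c=f(x)-f(x_\varepsilon)$ satisfies $\min_i c_i+\varepsilon\sum_i c_i\le0$. Hence $x_\varepsilon$ is properly efficient with constant $1/\varepsilon+p-1=M$.

The maximum is nonnegative, so $L(x_\varepsilon)\le\varepsilon p\,G(x_\varepsilon)$ relative to $x^o$. Together with $G^e\le CL$, this shows that $G(x_\varepsilon)$ and $L(x_\varepsilon)$ are $O(\varepsilon^{1/(e-1)})$. ∎

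## III. DISCUSSION

The Main Theorem measures what positive multipliers accomplish. Suppose $p\ge5$ and $p-1\le n\le p-1+m$. At an efficient point of a generic problem, a small gain $G$ can cost as little as a constant times $G^p$. Imposing (KT) improves the worst exponent to $\lfloor(p-1)/2\rfloor$, which still exceeds 1.

Part (d) also shows that no test of fixed order characterizes local proper efficiency for all numbers of criteria, even generically.

Three limits on the scope should be noted. Genericity refers to all smooth data, so a special class such as quadratic problems may behave differently. The constants depend on the point. The tests decide properness at a point already known to be locally efficient.

### COMPARISON WITH EARLIER WORK

Klinger [10] showed that efficient points rejected by the Kuhn–Tucker definition have anomalous trade-offs. Geoffrion [6] proved that proper efficiency implies (KT) under a constraint qualification, proved the converse for concave problems, and gave the example of Sec. I. Later definitions and the implications between them are surveyed in [9]. Higher-order forms of proper efficiency, in the same spirit as our trade-off order, were studied by Ginchev, Guerraggio and Rocca [7].

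Corollary 2 is a quantitative counterpart, for generic nonconcave problems, of the density result that Geoffrion drew from Arrow, Barankin and Blackwell [2]. We do not claim that its rate is sharp.

The generic study of Pareto optima begins with Smale [14]; see also de Melo [5] and Lovison and Pecci [13]. Smale worked with the condition that the Jacobian has rank at least $p-1$, which is generic when $n>2p-4$. For $m=0$, that is the range in which the third term of $\delta$ is negative. Counting ranks in this way settles Theorem 2 only for $\delta<0$.

Wan [15] developed algebraic criteria for local Pareto optimality in terms of finitely many derivatives. The idea of counting the conditions under which a Taylor polynomial leaves a local question undecided goes back at least to Arnold [1], and part B of Appendix A is an argument of this kind. Part C is related to the Sard theorem for generalized critical values of Kurdyka, Orro and Simon [12].

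To our knowledge, the threshold in Theorem 2, the existence of stable deceptive points, and the sharp orders in the Main Theorem are new.

### CONCLUSION

For generic smooth problems with at most four criteria, the two classical notions of properness agree locally, whatever the numbers of variables and constraints. In particular, Geoffrion's example disappears under arbitrarily small perturbations. From five criteria onward, in the dimensions of Theorem 2, the defect he identified persists. Its worst severity and the number of derivatives needed to detect it both grow like $p/2$.

## Appendix A

## PROOF OF THE GENERIC ASSERTIONS

We use standard facts about semialgebraic sets [3]: quantifier elimination, decomposition into finitely many smooth cells, semialgebraic choice, existence of one-sided limits in $[-\infty,\infty]$ for functions of one variable, and the dimension formula for fibers.

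### A. Counting conditions

The *jet* of a problem at a point is the Taylor polynomial of $(f,g)$ there, of degree $p+2$. Its truncation to degree $j$ is the *$j$-jet*. For a semialgebraic set $S$ of jets, call $n-\operatorname{codim}S$ its *expected dimension*.

Generically, the points whose jets lie in $S$ form finitely many submanifolds of at most the expected dimension. If that dimension is negative, there are no such points.

For the residual form of this statement, apply Thom's transversality theorem [8] to each cell of $S$. For polynomial perturbations, apply the parametric transversality theorem. It is applicable because, at each point, the map from a polynomial of degree at most $p+2$ to its jet is a linear isomorphism. Only finitely many sets $S$ will be used.

A semialgebraic requirement on the $j$-jet *costs $b$ at order $j$* if, for each fixed $(j-1)$-jet, it confines the terms of degree $j$ to a set of codimension at least $b$. Costs at different orders add.

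Having $a$ active constraints costs $a$ at order 0. For $1\le a\le n$, dependence of their gradients costs $n-a+1$ at order 1. Thus, generically, the active gradients are independent at every feasible point, and we assume this from now on. Properties 2 and 3 of Sec. II then give the necessity statements in Theorem 2 and part (c).

At a feasible point, complete $g_A$ to a coordinate system using $n-a$ of the original coordinates, centered at the point. There are finitely many possible choices. In such a chart the feasible set is locally the cone
$$\mathcal C=R^a_+\times R^{n-a}.$$
The jet of $f$ in the chart depends rationally on the original jet. Once $g$ and the lower terms of $f$ are fixed, the old and new terms of degree $j$ of $f$ are related by an affine bijection. We may therefore compute costs in the chart, as we do in parts B and C. We always normalize $f(0)=0$.

### B. A small loss costs one condition at each order

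For a polynomial map $f$ of degree at most $j$, consider

$(Z_j)\qquad\displaystyle\limsup_{x\to0,\ x\in\mathcal C}\ \frac{\min_l f_l(x)}{|x|^j}=0.$

This condition is semialgebraic. If it holds, choose a sequence realizing the upper limit whose directions converge to $v$. Adding $\varepsilon(v\cdot x)^j$ to every criterion makes the upper limit at least $\varepsilon$. Hence the terms of degree $j$ satisfying $(Z_j)$ form a set with empty interior. Thus **$(Z_j)$ costs 1 at order $j$**.

Near a locally efficient point, $\min_l f_l=-L$ on the feasible set. Taylor's theorem therefore gives:

(A1) If $L=o(|x|^q)$ along some feasible sequence tending to a locally efficient point, then the $j$-jet there satisfies $(Z_j)$ for every $j\le q$.

### C. Undetected improperness costs two conditions at each order

Let $P$ be one of the finitely many nonempty polytopes
$$\{w\in\mathcal C:\ |w|_\infty=1=\sigma w_b\},\qquad \sigma=\pm1,\quad 1\le b\le n.$$
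Let $\Lambda$ be the closed unit simplex in $R^p$. For a polynomial map $f$ of degree at most $j$, put $H_\rho(w)=\rho^{-j}f(\rho w)$.

Define $\Gamma(f,P)\subset R^p\times\Lambda$ as follows. A pair $(\xi,\mu)$ belongs to it if there are a relatively open face $U$ of $P$ and sequences $\rho_\nu\downarrow0$, $w_\nu\in U$, $\mu_\nu\in\Lambda$ such that
$$H_{\rho_\nu}(w_\nu)\to\xi,\qquad \mu_\nu\to\mu,\qquad \nabla_U(\mu_\nu\cdot H_{\rho_\nu})(w_\nu)\to0 .$$
Here $\nabla_U$ is the gradient along $U$. The definition is semialgebraic jointly in $f$, $\xi$ and $\mu$. Consider the condition

$(Y_j)\qquad$ For some $P$, there are distinct $\mu,\mu'$ with $(0,\mu),(0,\mu')\in\Gamma(f,P)$.

> **Lemma 1.** If a deceptive point satisfies $(K_j)$, then its $j$-jet satisfies $(Y_j)$.

**Proof:** Take a bad sequence with gaining criterion $i$. After passing to a subsequence, $x_\nu=\rho_\nu w_\nu$ with all $w_\nu$ in one polytope $P$. Put $\Phi(w)=\rho_\nu^{-j}f(\rho_\nu w)$, using the actual function $f$. Its difference from $H_{\rho_\nu}$, formed with the Taylor polynomial, tends to zero in $C^1$ on $P$.

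Let $M$ be the constant in $(K_j)$, and fix $0<\kappa<1/M$. Maximize
$$\kappa\Phi_i+\min_{l\ne i}\Phi_l$$
over the compact set $\{w\in P:\Phi_i(w)\ge0\}$. For large $\nu$ the value at $w_\nu$ is positive. Where $\Phi_i=0$, local efficiency makes the value nonpositive. A maximizer $w'_\nu$ therefore has $\Phi_i>0$, and so it is a local maximizer on $P$.

Positivity of the maximum gives $L\le\kappa G$ at $\rho_\nu w'_\nu$. By $(K_j)$, we then have $(1-M\kappa)G=O(\rho_\nu^{j+1})$. Hence $\Phi(w'_\nu)\to0$.

Consider the relatively open face containing $w'_\nu$. By local maximality, some convex combination of the gradients of $\kappa\Phi_i+\Phi_l$, $l\ne i$, vanishes along this face. Divide by $1+\kappa$ and pass to a subsequence. We obtain $(0,\mu)\in\Gamma$ with $\mu_i=\kappa/(1+\kappa)$. Two values of $\kappa$ give $(Y_j)$. ∎

> **Lemma 2.** $(Y_j)$ costs 2 at order $j$.

**Proof:** *Step 1: differentiating a limit.* Let $u(\rho,s)$ be a real semialgebraic function on $(0,1)$ times an interval, with a finite limit $u_0(s)$ as $\rho\downarrow0$. We claim that $\partial_su(\rho,s)\to u_0'(s)$ for all but finitely many $s$.

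Apart from finitely many $s$, the derivative exists for small $\rho$ and has a limit in $[-\infty,\infty]$. If the claim failed, cell decomposition would give a rectangle $(0,\rho_0)\times[s_1,s_2]$ on which $u$ and $u_0$ are $C^1$, and $\partial_su-u_0'$ has one sign and is bounded away from zero. Integrating over $s$ would contradict convergence at $s_1$ and $s_2$.

*Step 2: the limiting weights are normals.* Let $(\xi(s),\mu(s))$ be a semialgebraic $C^1$ curve in $\Gamma(f,P)$. We claim that $\mu\cdot\xi'=0$. By subdividing the interval, we may assume that one face $U$ serves for all $s$. Put
$$E(\rho,s)=\inf_{w\in U,\ \tilde\mu\in\Lambda}\Big(|H_\rho(w)-\xi(s)|+|\tilde\mu-\mu(s)|+|\nabla_U(\tilde\mu\cdot H_\rho)(w)|\Big).$$
For fixed $s$, this semialgebraic function of $\rho$ has lower limit zero at $\rho=0$, and therefore limit zero. Choose semialgebraic $w(\rho,s)$ and $\tilde\mu(\rho,s)$ attaining the infimum to within $\rho$.

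Since $w$ is bounded, it has a finite limit as $\rho\downarrow0$. By Step 1, for all but finitely many $s$, the derivative $\partial_sw$ stays bounded and $\partial_s[H_\rho(w)]\to\xi'$. The chain rule gives
$$\tilde\mu\cdot\partial_s[H_\rho(w)]=\nabla_U(\tilde\mu\cdot H_\rho)(w)\cdot\partial_sw\longrightarrow0 .$$
Thus $\mu\cdot\xi'=0$ for these $s$, and by continuity for all $s$.

*Step 3: the count.* Let $\Xi$ be the set of $\xi$ that are paired in $\Gamma(f,P)$ with two distinct weights. If $\dim\Xi\ge p-1$, then $\Xi$ contains a smooth cell of dimension $p-1$ carrying two everywhere distinct semialgebraic $C^1$ selections of weights. By Step 2, both are normal to the cell. They are therefore proportional, and since both lie in $\Lambda$ they are equal. This contradiction shows that $\dim\Xi\le p-2$.

For $t\in R^p$, adding $t(\sigma x_b)^j$ to $f$ adds the constant $t$ to $H_\rho$ on $P$. The new map satisfies $(Y_j)$ with this $P$ only if $-t\in\Xi$. So the condition has codimension at least 2 on every translate of a fixed $p$-dimensional space of terms of degree $j$. Taking the union over $P$ completes the proof. ∎

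### D. Proof of the bound in (a)

Only locally improper points need attention. By Theorem 1, some $p+a-1$ rows of $DF(0)$ are dependent.

If $p+a-1\le n$, this costs $n-p-a+2$ at order 1, leaving expected dimension $p-2$. Otherwise the active constraints alone leave $n-a\le p-2$. Since $G=O(|x|)$, a bad sequence has $L=o(|x|)$, so $(Z_1)$ holds as well. The 1-jet thus lies in a set of expected dimension at most $\min\{p-2,n-1\}=q-2$, where $q=\min\{p,n+1\}$.

The conditions $(Z_2),\dots,(Z_q)$ would cost a further $q-1$, so generically they cannot all hold. By (A1), $L\ge c|x|^q$ for feasible $x$ near 0, with some $c>0$. Together with $G=O(|x|)$, this is the required bound.

### E. First derivatives at a deceptive point

Fix a deceptive point and any bad sequence, with $i,h,I,v$ as in Theorem 1. Condition $(K_1)$ gives

(A2) $\qquad G_\nu=O(|x_\nu|^2),\qquad L_\nu=o(|x_\nu|^2).$

Hence $(Z_2)$ holds, $Df(0)v=0$, and $Dg_A(0)v\ge0$.

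Let $A'$ consist of the $a'$ active constraints with $\nabla g_l(0)\cdot v=0$. Let $B$ be the Jacobian of $(f,g_{A'})$ at 0. Write $k$ for the dimension of its kernel, and $r$ for the dimension of the space of linear relations among its rows.

Since $Bv=0$, we have $k\ge1$. Multiplying (KT) by $v$ shows that $y$ is supported on $A'$. Thus (KT) is a relation among the rows of $B$, and it involves row $i$.

For $l\in I$ we have $F_l(x_\nu)=O(L_\nu)=o(|x_\nu|)$, so the rows indexed by $I$ belong to $B$. The proof of Theorem 1 gives a relation among them, which does not involve row $i$. Consequently $r\ge2$.

These matrices have rank $n-k=p+a'-r$ and form a manifold of codimension $rk$. The expected dimension is therefore
$$n-a-rk=D(r,k)-(a-a'),\qquad\text{where } D(r,k)=p-1-(r-1)(k+1).$$
The rank equation gives $r\ge p+1-n$ and $k\ge n-m-p+2$. Hence
$$D\le p-3,\qquad D\le p-1-2(r-1)\le2n-p-1,\qquad D\le p-2-k\le2p+m-n-4 .$$
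So $D\le\delta$. If $r\ge3$ and $k\ge2$, all three bounds are strict.

Call the situation *regular* if:

- $A'=A$;
- $r=2$ or $k=1$;
- every $n-k$ rows of $B$ are independent.

Matrices violating the last requirement form a nowhere dense semialgebraic subset of those of rank $n-k$. We have proved:

(A3) The 1-jet lies in a set of expected dimension at most $\delta$. In the irregular case the bound is $\delta-1$. Except in the regular case with $(r,k)=(2,1)$, the bound $p-4$ also holds.

### F. Second derivatives, and proof of the generic parts of Theorem 2 and (b)

Assume the regular case. The rows indexed by $I$ are dependent, so $|I|>n-k$. Choose $J\subset I\setminus\{h\}$ with $|J|=n-k$. Near 0, the set $\{F_J=0\}$ is a manifold tangent to $N=\ker B$. Write it as a graph $x(t)$ over $t\in N$.

For the $r$ indices $l\notin J$, put $\varphi_l(t)=F_l(x(t))$. These functions and their gradients vanish at 0. Let $Q_l$ be their quadratic parts. With the 1-jet and the second derivatives of $F_J$ fixed, the remaining second derivatives map affinely onto all $r$-tuples of quadratic forms on $N$. Conditions on the $Q_l$ can therefore be counted as costs at order 2.

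Each $x_\nu$ is within $O(L_\nu)$ of a point $x(t_\nu)$. By (A2), $|t_\nu|/|x_\nu|\to1$ and $t_\nu/|t_\nu|\to v$. Moreover,

(A4) $\qquad \varphi_h(t_\nu)=O(L_\nu),\qquad \varphi_i(t_\nu)/G_\nu\to1,\qquad \varphi_l(t_\nu)\ge-O(L_\nu)\ \text{ for all } l\notin J.$

Thus $Q_h(v)=0$, and $Q_l(v)\ge0$ for all $l\notin J$.

**Case 1: $Q_l(v)=0$ for some $l\ne h$.** If $k=1$, two of the forms vanish, which costs 2.

If $r=2$, the only indices outside $J$ are $h$ and $i$. We claim that $v\in\ker Q_h$. Otherwise some directional derivative of $\varphi_h$ would have size at least $c|t_\nu|$ on a ball of radius $c|t_\nu|$ about $t_\nu$, for a fixed $c>0$. A move of length $O(L_\nu/|t_\nu|)=o(|t_\nu|)$ would then reach a zero of $\varphi_h$. Since $\nabla\varphi_i=O(|t|)$, this move changes $\varphi_i$ by only $O(L_\nu)$ and leaves it positive. That contradicts local efficiency.

The equations $v\in\ker Q_h$ and $Q_i(v)=0$ are $k+1$ independent linear conditions on the forms, while the unit vector $v$ has $k-1$ degrees of freedom. Again the cost is 2.

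**Case 2: $Q_l(v)>0$ for every $l\ne h$.** For small $t\ne0$ with direction near $v$ or $-v$, all $\varphi_l(t)$ with $l\ne h$ are positive. The point $x(t)$ is then feasible and has $f_i>0$. Local efficiency forces $\varphi_h(t)<0$.

It follows that $Q_h$ has a local maximum, equal to zero, at $v$. Hence $Q_h$ is negative semidefinite and $v\in\ker Q_h$. A kernel of dimension at least 2 costs 3.

In the remaining case, which we call *simple*, the kernel is spanned by $v$. The Morse lemma with a parameter gives coordinates $(s,s')$ on $N$, with the $s$-axis tangent to $v$, in which
$$\varphi_h=\psi(s)-|s'|^2,\qquad \psi(s)=O(|s|^3).$$
The $s$-axis is a feasible curve, and on it $L=-\psi(s)>0$ for small $s$ **of either sign**. The order of vanishing $q$ of $\psi$ is therefore even and at least 4, or infinite. By (A1), $(Z_j)$ holds for all $j<q$. If $q$ is finite, (A4) gives

(A5) $\qquad L_\nu\ge c\,|\varphi_h(t_\nu)|\ge c'|x_\nu|^q.$

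We now collect the counts.

- In the irregular case, (A3) and $(Z_2)$ leave expected dimension at most $\delta-2$.
- In the regular cases that are not simple, the cost at order 2 leaves at most $\delta-2$.
- In the simple case, $(Z_2)$ and $(Z_3)$ leave at most $\delta-2$.

This proves the dimension bound in (b). It also shows that generically there are no deceptive points when $\delta\le1$, which is the generic part of Theorem 2.

Now let $\delta\ge2$ and $e=1+\lfloor\delta/2\rfloor$. Suppose that trade-off order $e$ fails at a locally efficient point satisfying (KT). Then there is a bad sequence with $L_\nu/G_\nu^e\to0$, and (A2) gives $L_\nu=o(|x_\nu|^{2e})$. Apply the preceding analysis to this sequence.

If the case is not simple, the 2-jet already leaves expected dimension at most $\delta-2$. The conditions $(Z_3),\dots,(Z_{2e})$ reduce this to $\delta-2e<0$.

In the simple case, (A5) forces $q>2e$. Since $q$ is even or infinite, $q\ge2e+2$. The conditions $(Z_2),\dots,(Z_{2e+1})$ again leave $\delta-2e<0$.

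Generically neither case occurs, and the bound in (b) follows.

### G. Proof of (c)

It suffices to treat the least $j$ with $p\le p(j)$. For this $j$ we have $j+2\le p+2$, so the jets of part A are long enough.

Suppose a deceptive point satisfies $(K_j)$. It satisfies all lower conditions too, so Lemma 1 gives $(Y_2),\dots,(Y_j)$. Along a bad sequence, $(K_j)$ gives $G_\nu=O(|x_\nu|^{j+1})$ and $L_\nu=o(|x_\nu|^{j+1})$. Hence $(Z_{j+1})$ holds. By Lemma 2 and part B, these conditions together cost $2j-1$.

Except in the regular case with $(r,k)=(2,1)$, statement (A3) leaves expected dimension at most $p-2j-3$, which is negative. In that regular case it leaves at most $p-2j-2$, which is negative if $j$ is even.

It remains to treat the regular case with $(r,k)=(2,1)$ and $j$ odd. We show that $(Z_{j+2})$ also holds, which lowers the count to $p-2j-3<0$.

Here $\varphi_i$ and $\varphi_h$ are functions of one variable on a feasible curve. By (A4), $\varphi_i$ vanishes to order at least $j+1$, and $\varphi_h$ to order at least $j+2$.

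If $\varphi_i$ vanishes to order at least $j+2$, then $L_\nu=o(G_\nu)=o(|x_\nu|^{j+2})$.

Otherwise $\varphi_i$ has the even order $j+1$. Being positive at $t_\nu$, it is positive on both sides of 0. Local efficiency then makes $\varphi_h$ negative on both sides, so its order cannot be the odd number $j+2$. Thus $L=-\varphi_h=O(|t|^{j+3})$ along the curve.

In either case (A1) gives $(Z_{j+2})$. ∎

## Appendix B

## STABLE EXAMPLES

### THE MODELS

Choose integers $2\le r\le p$, $k\ge1$ and $0\le a\le m$ with $n=k+(p-r)+a$. Use the coordinates
$$s\in R,\qquad w\in R^{k-1},\qquad u\in R^{p-r},\qquad z\in R^a .$$
The constraints are $z\ge0$. The other $m-a$ constraint functions equal 1.

Choose integers $q\ge2$ and $1\le d\le q$. If $q$ is odd, we require that either $d=1$, or $d=q$ and $k=1$. The $p$ criteria are the coordinates of $u$, together with
$$\varphi=-s^q-|w|^2-\sum_l u_l-\sum_l z_l+\sum_{l=1}^{q-2}\alpha_ls^l,$$
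$$\chi_b=s^d+\sum_{l=1}^{d-1}\beta_{bl}s^l+\gamma_b\cdot w\qquad(b=1,\dots,r-1).$$
The $\alpha_l$, the $\beta_{bl}$ and the components of the $\gamma_b$ are distinct coordinates of $u$. When $d=1$, the terms $\gamma_b\cdot w$ are omitted.

There are enough coordinates when $d=1$ if $q-2\le p-r$. When $d\ge2$, the requirement is

(B1) $\qquad (q-2)+(r-1)(d-2)\le D(r,k).$

> **Lemma 3.** After a modification of $\varphi$ away from the origin, every problem sufficiently close to the model has a feasible point $x^o$ near 0 with these properties.
>
> (i) $L>0$ on $X\setminus\{x^o\}$, and $L\ge c|x-x^o|^q$ for feasible $x$ near $x^o$, where $c>0$.
>
> (ii) Along a feasible arc from $x^o$ with parameter $\tau>0$, the gain has exact order $\tau^d$ and the loss has exact order $\tau^q$.
>
> (iii) If $d\ge2$, then (KT) holds. If also $k=1$, then $(K_{d-1})$ holds.
>
> For $d\ge2$ there is a manifold of such points whose dimension equals the slack in (B1).

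**Proof:** We work first in a fixed small box about 0. In a nearby problem, take the perturbed criteria $u_l$ and the perturbed constraints $z_l$ as coordinates, along with $s$ and $w$. In these coordinates only $\varphi$ and the $\chi_b$ are perturbed.

*Locating the point.* On $z=0$, solve $\partial_w\varphi=0$ for $w=w(s,u)$. In the model, $w(s,u)=0$. Let $\bar\varphi(s,u)$ and $\bar\chi_b(s,u)$ be the restrictions to this surface. On it, impose the equations

(B2) $\qquad\partial_s^l\bar\varphi=0\ \ (1\le l<q),\qquad \partial_s^l\bar\chi_b=0\ \ (1\le l<d),\qquad \partial_w\chi_b=0,$

omitting the last group when $d=1$.

In the model, the linear parts of the first group at 0 are $l!\,\alpha_l$ for $l\le q-2$, and $-q!\,s$. Those of the second group are $l!\,\beta_{bl}$, with $d!\,s$ added when $l=d-1$. Those of the third group are the components of $\gamma_b$. These linear forms are independent. By the implicit function theorem, every nearby problem has a nonempty manifold of solutions near 0. For $d\ge2$ its dimension is
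$$(1+p-r)-(q-1)-(r-1)(d+k-2),$$
which is the slack in (B1). Let $x^o=(s^o,w(s^o,u^o),u^o,0)$ be a solution.

Take the box, and then the perturbation, so small that throughout the box:

- the derivatives of $\varphi$ in each $u_l$ and $z_l$ lie in $[-2,-\tfrac12]$;
- the Hessian of $\varphi$ in $w$ is at most minus the identity;
- $-\partial_s^q\bar\varphi/q!$ and $\partial_s^d\bar\chi_b/d!$ lie in $[\tfrac12,2]$;
- the gradient of each $\chi_b$ in $(w,u,z)$ has norm at most $\eta=1/(20p)$.

*Property (ii).* On the arc $(s,w(s,u^o),u^o,0)$ with $\tau=s-s^o>0$, the criteria $u_l$ are constant. By (B2), each $\chi_b$ rises at exact order $\tau^d$, and $\varphi$ falls at exact order $\tau^q$.

*Property (i) in the box.* For feasible $x$, put
$$\tau=s-s^o,\qquad \omega=|w-w(s,u^o)|,\qquad \Delta=\sum_l|u_l-u_l^o|+\sum_l z_l .$$
We have $u_l-u_l^o\ge-L$ and $\varphi(x)-\varphi(x^o)\ge-L$. Estimate $\varphi(x)-\varphi(x^o)$ by moving first along the arc, then in $w$, and then in $(u,z)$. This gives

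(B3) $\qquad \theta\,\tau^q+\tfrac12(\omega^2+\Delta)\le CL,$

where $\theta\in[\tfrac12,2]$ and $C$ depends only on $p$. If $\tau^q\ge0$, the inequality $L\ge c|x-x^o|^q$ follows.

Suppose instead that $q$ is odd and $\tau<0$. Then $d$ is odd. From (B3) and from $\chi_1(x)-\chi_1(x^o)\ge-L$ we get
$$\omega^2+\Delta\le2CL+4|\tau|^q,\qquad \tfrac12|\tau|^d\le L+\eta(\Delta+\omega).$$
If $d=q$ and $k=1$, then $\omega=0$, and these give $|\tau|^q=O(L)$. If $d=1$, then $q\ge3$, and they give $|\tau|=O(\sqrt L)$. In both cases $|\tau|^q+\omega^2+\Delta=O(L)$. So $L\ge c|x-x^o|^q$ at all feasible points of the box.

*Property (i) globally.* Choose $\varepsilon$ so that these estimates hold for the model on the box of half-width $3\varepsilon$. Subtract from $\varphi$ a smooth nonnegative function that vanishes on the box of half-width $2\varepsilon$ and makes $\varphi\le-1$ outside the box of half-width $3\varepsilon$.

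By compactness, the smallest component of $(f,z)$ is then bounded above by a negative constant outside the box of half-width $\varepsilon/2$. In any sufficiently close problem, each point outside that box is therefore infeasible or has $L>0$. The remaining points are covered by the preceding argument, applied to the box of half-width $\varepsilon$ in the perturbed coordinates.

*Property (iii).* Let $d\ge2$ and $\Theta=\varphi+\sum_b\chi_b$. By (B2), the derivatives of $\Theta$ in $s$ and $w$ vanish at $x^o$. Its derivatives in each $u_l$ and $z_l$ lie in $[-3,-\tfrac14]$. Give weight 1 to $\varphi$ and the $\chi_b$, and use the negatives of these derivatives as the remaining multipliers. This gives (KT).

If $k=1$, the mean value theorem and (B2) give
$$\Theta(x)-\Theta(x^o)+\sum_l b_l(u_l-u_l^o)+\sum_l b'_lz_l=O(|s-s^o|^d),$$
with coefficients $b_l,b_l'\in[\tfrac14,3]$ depending on $x$. This implies $(K_{d-1})$. ∎

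### SHARPNESS OF THEOREM 2 AND OF (a) AND (b)

For (a), take
$$d=1,\qquad q=\min\{p,n+1\},\qquad r=p-q+2,\qquad k=n-q+2,\qquad a=0 .$$
By (i) and (ii), the point $x^o$ is efficient and has no trade-off order below $q$.

Now let $\delta\ge2$, and choose $(r,k,a)$ as follows.

| range of $n$ | $r$ | $k$ | $a$ | $D(r,k)$ |
|---|---|---|---|---|
| $n\le p-1$ | $p-n+1$ | $1$ | $0$ | $2n-p-1$ |
| $p-1\le n\le p-1+m$ | $2$ | $1$ | $n-p+1$ | $p-3$ |
| $n\ge p-1+m$ | $2$ | $n-m-p+2$ | $m$ | $2p+m-n-4$ |

In each range $D(r,k)=\delta$. Take $d=2$.

With $q=4$, Lemma 3 gives stably a manifold of deceptive points of dimension $\delta-2$. Each is efficient and is the only feasible point with its outcome. With $q=2+2\lfloor\delta/2\rfloor$, it gives stably an efficient point that satisfies (KT) and has no trade-off order below $1+\lfloor\delta/2\rfloor$. This completes the proofs of Theorem 2 and of (a) and (b).

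### PROOF OF (d)

Take $r=2$, $k=1$, $a=n-p+1$ and $d=j+1$. We compare two models.

In the first, $q$ is the least even integer greater than $d$. Condition (B1) reads $2j-1\le p-3$ for even $j$, and $2j\le p-3$ for odd $j$. This is exactly the hypothesis $p>p(j)$. By (i) and (ii), the resulting points are efficient but not locally properly efficient.

In the second, $q=d$. By (i) and (iii), the resulting points are efficient and locally properly efficient.

Use the same coordinates of $u$ for the parameters common to the two models. The models then differ only in terms of degree at least $j+1$, so they have the same $j$-jet $\sigma_0$ at the origin.

Let $S$ be the set of $j$-jets in a small ball about $\sigma_0$ with the following two properties:

- the first $a$ constraints vanish at the base point;
- along the curve on which these constraints and the first $p-2$ criteria are constant, the derivatives of $\varphi$ and $\chi_1$ of orders $1,\dots,j$ vanish.

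The set $S$ is semialgebraic. For problems near either model, the points supplied by Lemma 3 have their $j$-jets in $S$.

Now let a test of order $j$ be given. The relative boundary of a semialgebraic subset of $S$ is nowhere dense in $S$. Hence, arbitrarily near $\sigma_0$, there is a jet $\sigma\in S$ such that the verdict of the test is constant on a neighborhood of $\sigma$ in $S$.

If that verdict is "proper," choose the first model. Otherwise choose the second. Add the polynomial $\sigma-\sigma_0$ to the chosen model. Then add small multiples of $s^{j+1},\dots,s^{q-1}$ to $\varphi$, so that the origin satisfies all of (B2). Cut these additions off outside a fixed compact set. If $\sigma$ is close enough to $\sigma_0$, the resulting problem lies in the open set of Lemma 3, and its $j$-jet at the origin is $\sigma$.

The equations (B2) still have independent differentials. Every sufficiently close problem therefore has a solution near the origin, and its $j$-jet lies in $S$ near $\sigma$. This point is efficient, and the test misjudges it. ∎
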